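# Exact Compression Sizes for Stochastic Averages and Majority Votes on Piecewise-Linear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many training examples each member of an ensemble of sample-compressed classifiers must retain, and we answer exactly for piecewise-linear targets. Let the target be any Boolean function of $s\ge2$ linear threshold gates on $\mathbb R^n$, each reading at most $p$ coordinates. The PAC-Bayes theorem can certify an arbitrarily accurate stochastic average if and only if each classifier may retain $sp$ examples. A majority vote can keep a fixed positive margin, at a bounded cost in messages, if and only if each classifier may retain $\min\{2p,2n-1\}$ examples, whatever the number of gates. This gives exactly two examples for decision trees and exactly $2n-1$ for ReLU networks. With one example fewer, no reconstruction function and no prior can certify a worst-case Gibbs risk below $1/2$. In fixed dimension, the best margin is of order $s^{-n}$.

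**Keywords:** PAC-Bayes, sample compression, majority votes, abstention, decision trees, neural networks

## 1. Introduction

A sample-compressed classifier is rebuilt from a few training examples and a message (Littlestone and Warmuth, 1986, Floyd and Warmuth, 1995). Laviolette and Marchand (2007) proved PAC-Bayes theorems for stochastic averages and majority votes of such classifiers, including classifiers that abstain. They pointed out that their bound depends on the compression size of the *individual* voters. A vote may involve the whole training set and still have a good guarantee when each voter retains one example.

This raises the question of how small the voters can be. A single classifier typically needs one example per real parameter of the target. A voter only needs a small advantage over guessing, and its message may come from an arbitrary space. It is therefore unclear whether one example always suffices, or whether the voters must grow with the target.

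In this paper, we settle the question for Boolean functions of linear threshold gates. If each gate reads $p<n$ of the $n$ coordinates, then two gates already force $2p$ examples per voter, and *no further gate costs anything*. For unrestricted gates, the answer is $2n-1$. When $n\ge2$, the optimal voters are rules that predict on a polyhedron, abstain elsewhere, and never contradict the target. Stochastic averages enjoy no such saving, since they need $p$ examples for every gate.

Majority votes underlie the general compression schemes of Freund (1995), Moran and Yehudayoff (2016) and Cai et al. (2026). The number of examples used in these constructions grows with the VC dimension, which is at least $sp$ here. Snyder and Vishwanath (2018) applied PAC-Bayes sample compression to neural networks through a data-dependent number of support vectors. The best size independent of $s$ that we can extract from known results is $np$. Indeed, a Boolean function of the gates is a polynomial of degree at most $n$ in them, by the interpolation lemma of Smolensky (1997), and each gate can be stored with $p$ examples. Our result replaces $np$ by the exact value.

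On the negative side, Livni and Moran (2020) showed that PAC-Bayes bounds without compression cannot explain the learning of thresholds. They fix the learner and let the prior depend on the distribution. We fix the prior, and treat all posteriors and all compression sizes. A count in the same spirit, for the public examples needed to learn Gaussians privately, is due to Ben-David et al. (2023).

Section 2 gives the definitions. Section 3 introduces the best margin at a given compression size and relates it to the PAC-Bayes theorem. Section 4 states the main result, Theorem 5, and constructs the voters. Section 5 proves the matching lower bounds. Section 6 treats trees, networks and rule-based classifiers, and Section 7 concludes.

## 2. Basic Definitions

An example is a pair $(x,y)\in\mathbb R^n\times\{-1,+1\}$. A training sequence $S$ of $m$ examples, or a distribution $D$, is *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ gives its labels (almost surely, in the case of $D$). We write $[n]=\{1,\dots,n\}$.

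A *voter* is a map $v:\mathbb R^n\to\{-1,0,+1\}$, where $0$ means abstention. Its *edge* is $\mu_D(v)=\mathbf E_{(x,y)\sim D}\,yv(x)$. An abstention counts as half an error, so the risk of $v$ is $(1-\mu_D(v))/2$.

A *scheme of size $k$* assigns to each sequence $T$ of at most $k$ examples a message set $\mathcal M(T)$, a distribution $P_{\mathcal M(T)}$ on it, and a voter $\mathcal R(\sigma,T)$ for each message $\sigma$. These objects are measurable and otherwise arbitrary. An index vector $\mathbf i$ with $|\mathbf i|\le k$ selects a subsequence $S_{\mathbf i}$ of $S$. There are at most $(m+1)^k$ such vectors. A prior has the form
$$P_S(\mathbf i,\sigma)=P_I(\mathbf i)\,P_{\mathcal M(S_{\mathbf i})}(\sigma),$$
where $P_I$ does not depend on the examples.

A posterior $Q$ is any distribution on the pairs $(\mathbf i,\sigma)$, and hence on voters. Its *margin* on $(x,y)$ is $\mathbf E_{v\sim Q}\,yv(x)$. The risk $R(B_Q)$ of the majority vote is the probability of a non-positive margin. The risk $R(G_Q)$ of the stochastic average, or Gibbs classifier, is the mean risk of the voters. In its empirical version $R_S(G_Q)$, each voter is evaluated outside its own compression sequence. The *message cost* of $Q$ is
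$$\kappa(Q)\stackrel{\rm def}{=}\mathop{\mathbf E}_{\mathbf i\sim Q_I}\mathrm{KL}\big(Q_{\mathcal M(S_{\mathbf i})}\|P_{\mathcal M(S_{\mathbf i})}\big).$$
For uniform $P_I$, we have $\mathrm{KL}(Q\|P_S)\le k\ln(m+1)+\kappa(Q)$. We often use the change-of-measure inequality
$$\mathbf E_Q\,\varphi\le \mathrm{KL}(Q\|P)+\ln\mathbf E_P\,e^{\varphi}.\tag{1}$$

## 3. The Best Margin at a Given Compression Size

Let $\overline Q$ be the posterior $Q$ reweighted in proportion to $1/(m-|\mathbf i|)$. When $m>2k$, we have $Q/2\le\overline Q\le2Q$. Let $\mathrm{kl}$ denote the divergence between Bernoulli distributions. Theorem 10 of Laviolette and Marchand (2007), followed by the data-processing inequality, gives the following.

**Theorem 1** *For any $D$, any scheme of size $k<m$, any prior and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$, every posterior satisfies*
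$$\mathrm{kl}\big(R_S(G_Q)\|R(G_Q)\big)\le\frac1{m-k}\left[\mathrm{KL}(\overline Q\|P_S)+\ln\frac{(m+1)(m+2)}{2\delta}\right].$$

One number describes what this theorem can achieve on a class.

**Definition 2** *Let $\gamma_k(\mathcal H)$ be the supremum of the $\gamma\ge0$ for which there are a scheme of size $k$ and a constant $K$ with the following property. Every realizable sequence $S$, of any length, has a posterior with $\kappa(Q)\le K$ and margin at least $\gamma$ on every example of $S$.*

The margin must not depend on $m$, since voters that memorize one example already reach margin $1/m$.

A *$k$-sampler* is a randomized rule that turns $k$ examples into a voter $v$. It *attains* $\gamma$ if
$$\inf_D\ \Pr\big(\mu_D(v)\ge\gamma\big)>0,$$
where $D$ ranges over the realizable distributions and the examples are drawn from $D^k$. A scheme and a prior induce a sampler: draw $\mathbf i\sim P_I$, keep the first $|\mathbf i|$ examples, and draw a message. Its output has the law of a voter drawn from $P_S$ with $S\sim D^m$.

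**Lemma 3** *Let $\gamma>0$. If some $k$-sampler attains $\gamma$, then $\gamma_k(\mathcal H)\ge\gamma$. If $\gamma<\gamma_k(\mathcal H)$, then some $k$-sampler attains $\gamma$.*

**Proof** The first claim is the minimax argument of boosting. Let $\pi>0$ be the infimum above. A message consists of a way to list $k$ examples from the compression sequence, repetitions allowed, together with a voter. The prior chooses the listing uniformly and runs the sampler on it.

Fix a realizable $S$ and a distribution $D$ on its examples. On some list of $k$ examples of $S$, the sampler reaches edge $\gamma$ with probability at least $\pi$. Conditioning on this list and this event gives a posterior with $\kappa(Q)\le K=\ln(k^k/\pi)$ and $D$-average margin at least $\gamma$. The posteriors with $\kappa(Q)\le K$ form a convex set, and so do their vectors of margins on $S$. By the minimax theorem, the closure of the latter set contains a vector whose entries are all at least $\gamma$.

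For the second claim, take a scheme with margin $\gamma+\lambda$, where $0<\lambda\le1$, and let $P_I$ be uniform. Put $X=\sum_{i\notin\mathbf i}(y_iv(x_i)-\gamma)$. The posterior of Definition 2 has $\mathbf E_QX\ge m\lambda-k$. By Equation 1, every realizable $S$ satisfies
$$\mathbf E_{P_S}e^{\lambda X}\ge(m+1)^{-k}e^{m\lambda^2-k-K}.$$
Fix $m$ so that the right-hand side is at least $2e^{m\lambda^2/2}$, and draw $S\sim D^m$. Given $\mathbf i$, $S_{\mathbf i}$ and $\sigma$, Hoeffding's lemma bounds the expectation of $e^{\lambda X}$ by $e^{m\lambda^2/2}$ whenever $\mu_D(v)<\gamma$. Since $e^{\lambda X}\le e^m$ always, the induced sampler has $\Pr(\mu_D(v)\ge\gamma)\ge e^{-m}$ for every realizable $D$. ■

**Theorem 4** *(a) Let $0<\gamma<\gamma_k(\mathcal H)$. For any realizable $D$, with probability at least $1-\delta$, the posterior of Definition 2 satisfies*
$$R(G_Q)\le\frac{1-\gamma}2+O\left(\sqrt{\frac{\ln(m/\delta)}m}\right),\qquad R(B_Q)=O\left(\frac{\ln^2m+\ln(1/\delta)}m\right),$$
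*with constants that depend only on $k$, $K$ and $\gamma$.*

*(b) Fix any $m>2k$, any scheme of size $k$, any prior, and any $K,\eta>0$. For some realizable $D$, with probability at least $1-\eta$, every posterior with $\mathrm{KL}(\overline Q\|P_S)\le K$ has*
$$R(G_Q)\ge\frac{1-\gamma_k(\mathcal H)}2-\eta.$$

**Proof** (a) Take $P_I$ uniform and $m$ large. Then $R_S(G_Q)\le\frac m{m-k}\cdot\frac{1-\gamma}2$ and $\mathrm{KL}(\overline Q\|P_S)\le k\ln(m+1)+2K$. Theorem 1 and Pinsker's inequality give the first bound.

For the second, we sample voters as in Schapire et al. (1998). Given $N=\lceil16\gamma^{-2}\ln m\rceil$ voters, call an example *bad* if $y\sum_tv_t(x)\le N\gamma/2$, and let $\rho$ be the $D$-probability of a bad example. Put $\varphi=(m-Nk)\rho$ if $S$ has no bad example, and $\varphi=0$ otherwise. At least $m-Nk$ examples lie outside all the compression sequences, so $\mathbf E_S\mathbf E_{P_S^N}e^\varphi\le2$.

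Under $Q^N$, Hoeffding's inequality shows that $S$ has a bad example with probability at most $1/m$. It also shows that an example of non-positive margin is bad with probability at least $1/2$. Markov's inequality and Equation 1 now give, with probability at least $1-\delta$,
$$\tfrac12R(B_Q)\le\mathbf E_{Q^N}\rho\le\frac1m+\frac{N\,\mathrm{KL}(Q\|P_S)+\ln(2/\delta)}{m-Nk}.$$
Replace $\delta$ by $\delta/2$ to obtain both bounds together.

(b) Let $E$ be the event $\mu_D(v)\ge\gamma_k(\mathcal H)+\eta$. By Lemma 3, for every $\zeta\in(0,1)$ some realizable $D$ has $\mathbf E_SP_S(E)\le\zeta^2$. Then $P_S(E)\le\zeta$ with probability at least $1-\zeta$. In that case, Equation 1 with $\varphi=\ln(1/\zeta)\mathbf 1_E$ gives
$$Q(E)\le2\overline Q(E)\le\frac{2(K+\ln2)}{\ln(1/\zeta)}.$$
Choose $\zeta\le\eta$ so small that this is at most $\eta$. The mean edge under $Q$ is then at most $\gamma_k(\mathcal H)+2\eta$. ■

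For fixed $m$, the upper bound of Theorem 1 tends to one as the divergence grows. Hence $(1-\gamma_k)/2$ is exactly the infimum of the worst-case Gibbs risks that it can certify at size $k$. There are thus two thresholds. Majority votes obtain a fixed margin, and a vanishing risk bound, once $\gamma_k>0$. Stochastic averages obtain arbitrarily small risk bounds only once $\gamma_k=1$.

## 4. The Compression Size of Piecewise-Linear Targets

For $U\subseteq[n]$, the *lift* of $x$ is the vector $x^U=(1,(x_j)_{j\in U})$. A *gate* reading $U$ is given by a linear form $f$. It outputs $+1$ if $f(x^U)>0$, and $-1$ otherwise. Let $\mathcal H(n,p,s)$ be the class of all Boolean functions of $s$ gates, each reading at most $p$ coordinates. Our main result locates both thresholds.

**Theorem 5** *Let $1\le p\le n$ and $s\ge2$, and write $\gamma_k=\gamma_k(\mathcal H(n,p,s))$.*

*(a) $\gamma_k>0$ if and only if $k\ge\min\{2p,2n-1\}$. Moreover, $\gamma_{2p}$ has a positive lower bound that does not depend on $n$.*

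*(b) $\gamma_k=1$ if and only if $k\ge sp$. Moreover, $\gamma_k\le\lfloor k/p\rfloor/s$ for every $k$.*

*(c) For fixed $n$ and fixed $k\ge2n-1$, we have $\gamma_k=\Theta(s^{-n})$ as $s\to\infty$.*

Note that when $s>2$, a voter with $2p$ examples cannot store all the gates. Our voters store none of them. They use their examples to enclose a region that no gate cuts. The convex hull of the examples would be such a region, but it may contain no other data point, as happens for points on a circle. The rest of this section constructs regions that do capture a fixed fraction of the data.

### 4.1 Alternating Sequences

A sequence of lifts is *homogeneous* if, for every $j$ and every choice of $j$ coordinates, the corresponding $j\times j$ minor has the same sign ($-$, $0$ or $+$) on all $j$-term subsequences. Let $q+1$ be the largest order of a non-zero minor. The sequence spans a space $V$ of dimension $q+1$. Up to sign, that minor is a determinant on $V$ which is positive on any $q+1$ terms taken in order. A sequence in $V$ with this last property is called *alternating*.

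By Ramsey's theorem, a finite coloring of the $j$-term subsequences of a long enough sequence is constant on a subsequence of any prescribed length. We call the passage to such a subsequence *thinning*. In each proof below, the number of thinnings and the number of colors are bounded in terms of the stated parameters. A bounded initial length therefore suffices.

For $q\ge1$, a *frame* is a subsequence $T=(a_q,\dots,a_1,b_1,\dots,b_q)$ of an alternating sequence. It defines the linear forms and the cone
$$W_j(u)=\det(a_{q-j},\dots,a_1,u,b_1,\dots,b_j)\quad(0\le j\le q),$$
$$\Delta(T)=\{u\in V:\ W_j(u)>0\text{ for all }j\}.$$
Every term located between $a_1$ and $b_1$ belongs to $\Delta(T)$. The values of the $W_j$ at $b_1,\dots,b_q,a_1$ form a triangular matrix with non-zero diagonal, so the $W_j$ are a basis of the dual of $V$.

For $q=2$, these cones are the triangles of the positive-fraction Erdős–Szekeres theorem (Pór and Valtr, 2002). The next lemma belongs to the classical theory of alternating sequences (see Sturmfels, 1987, Bárány et al., 2016), and we prove it for completeness. Its use through simultaneous insertions follows the idea of distality in model theory (Simon, 2013).

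**Lemma 6** *Let $T$ be a frame of consecutive terms, and let $u\in\Delta(T)$. The sequence remains alternating when $u$ is inserted between $a_1$ and $b_1$.*

**Proof** Write $[I]$ for the determinant of a set $I$ of $q+1$ terms, taken in order. Only the sets containing $u$ need checking. The *run* of such a set is its longest block of consecutive terms containing $u$. If the run is all of $I$, then $[I]=W_j(u)>0$ for some $j$.

Otherwise, choose $i\in I$ outside the run. Let $j,l\notin I$ be the terms just before and just after the run. They exist because $u$ has $q$ terms on each side. Put $Y=I\setminus\{i,u\}$. The four terms occur in the order $i,j,u,l$ or $j,u,l,i$. In both cases, the three-term Grassmann–Plücker relation reads
$$[Yiu]\,[Yjl]=[Yij]\,[Yul]+[Yil]\,[Yju].$$
The brackets without $u$ are positive, and the sets $Yul$ and $Yju$ have longer runs than $I$. Downward induction on the length of the run gives $[I]>0$. ■

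**Lemma 7** *Let a linear form $f$ be positive on an alternating sequence with at least $2q(q+1)$ terms. For some frame, $f$ is a non-negative combination of $W_0,\dots,W_q$. Consequently, after thinning a long enough sequence, this holds for every frame.*

**Proof** Since the $W_j$ are a basis, it suffices to find a frame with $f>0$ on $\Delta(T)$. Suppose there is none. Each cone then contains some $u$ with $f(u)\le0$. We have $W_j(a_1)\ge0$ for all $j$ and $f(a_1)>0$, so adding a non-negative multiple of $a_1$ to $u$ gives a zero of $f$ in the cone.

Take $q+1$ disjoint blocks of $2q$ consecutive terms, and insert such a zero in the middle of each, one after the other. By Lemma 6, the result is alternating. The $q+1$ zeros therefore span $V$, which is impossible because $f\ne0$ on $V$. For the last statement, color each frame according to whether it has the property. ■

### 4.2 Regions Built from $2p$ Examples

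Fix sets $U_1,\dots,U_s$ of at most $p$ coordinates, and let $T=(a_p,\dots,a_1,b_1,\dots,b_p)$ be a list of points. Suppose that, for each $t$, the $U_t$-lifts of $T$ are homogeneous and span dimension $q_t+1$. Let $\Delta_t$ be the cone of the middle $2q_t$ lifts. If $q_t=0$, let $\Delta_t$ consist of the common lift. Define
$$C(T)=\{x:\ x^{U_t}\in\Delta_t\text{ for all }t\}.$$
For all other lists, put $C(T)=\emptyset$. This region does not depend on the coefficients of the gates. Call $T$ *sound* for $h$ if $h$ is constant on $T\cup C(T)$.

**Lemma 8** *There is $M=M(p,s)$ with the following property. Let $h$ be a Boolean function of gates reading $U_1,\dots,U_s$. Every sequence of $M$ points contains a sound list $T$ of $2p$ terms and a further term in $C(T)$.*

**Proof** Thin the sequence so that, for each $t$, the $U_t$-lifts are homogeneous and the form $f_t$ of gate $t$ has constant sign on them. If this sign is zero, then $f_t$ vanishes on their span. If it is non-zero and $q_t\ge1$, apply Lemma 7 to $\pm f_t$, so that $f_t$ keeps its sign on every cone.

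Take any remaining terms $a_p,\dots,a_1,c,b_1,\dots,b_p$, and let $T$ omit $c$. Since $2p\ge p+1$, the lifts of $T$ have the same spans and orientations as those of the thinned sequence. Hence $c\in C(T)$, and every gate is constant on $T\cup C(T)$. ■

### 4.3 Saving One Example

When all gates use the same lift $(1,x)\in\mathbb R^{n+1}$, a fixed direction can replace one example. Let $n\ge2$ and identify points with their lifts. Let $\mathbf e$ be the last basis vector, and let a bar denote deletion of the last coordinate. If a homogeneous sequence spans $\mathbb R^{n+1}$, its projection is alternating in $\mathbb R^n$. We write $\overline W_0,\dots,\overline W_{n-1}$ for the forms of a projected frame, regarded as forms on $\mathbb R^{n+1}$ that vanish at $\mathbf e$.

Let $T=(a_{n-1},\dots,a_1,b_1,\dots,b_n)$ be a homogeneous list of $2n-1$ points. If it spans $\mathbb R^{n+1}$, define
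$$C(T)=\{x:\ \overline W_0(x)>0,\ W_1(x)>0,\dots,W_n(x)>0\}.$$
None of these forms involves $a_n$, and $T$ fixes both orientations. If $T$ spans dimension $q+1\le n$, let $C(T)$ be the region of the frame $(a_q,\dots,b_q)$, or the common point if $q=0$. For non-homogeneous lists, put $C(T)=\emptyset$.

**Lemma 9** *For $n\ge2$, there is $M=M(n,s)$ with the following property. For any $h\in\mathcal H(n,n,s)$, every sequence of $M$ points contains a sound list $T$ of $2n-1$ terms, in direct or reverse order, and a further term in $C(T)$.*

**Proof** Thin the sequence so that it is homogeneous and each gate form has constant sign. If it does not span $\mathbb R^{n+1}$, the proof of Lemma 8 applies. Assume that it does.

Let $\mathcal F$ be the set of non-zero gate forms, rescaled to be positive on the sequence with $f(\mathbf e)\in\{-1,0,1\}$. Consider the constant form $\mathbf 1$, together with those of the forms $f$ and $f\pm f'$, for $f,f'\in\mathcal F$, that vanish at $\mathbf e$. Thin so that each has constant sign. Let $\mathcal G$ be the set of the non-zero ones, with signs chosen to make them positive. By Lemma 7, we may assume for every frame that each $f\in\mathcal F$ is a non-negative combination of the $W_j$. Likewise, for every projected frame, each $g\in\mathcal G$ is a non-negative combination of the $\overline W_j$.

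For a list $A$ of $n-1$ terms, put $\ell_A(u)=|\det(\overline A,\overline u)|$. For terms $(A,c,b)$ in this order, say that $f$ *rises* if
$$f(c)<\frac{\ell_A(c)}{\ell_A(b)}\,f(b).$$
Say that $f$ *falls* if it rises in the reversed sequence. Thin so that each $f\in\mathcal F$ rises always or never, and falls always or never.

*Step 1: the lemma holds if no form in $\mathcal F$ rises.* Take terms $a_n,\dots,a_1,c,b_1,\dots,b_n$, and let $T$ omit $a_n$ and $c$. Then $c\in C(T)$. Put $A=(a_{n-1},\dots,a_1)$. The forms vanishing on $A$ make up a plane. It contains $W_0$, and it has the basis $\overline W_0,W_1$ because $W_1(b_1)=0<\overline W_0(b_1)$. Each $f\in\mathcal F$ can thus be written as
$$f=\alpha_0\overline W_0+\alpha_1W_1+\dots+\alpha_nW_n,\qquad\alpha_2,\dots,\alpha_n\ge0.$$
Evaluation at $b_1$ gives $\alpha_0=f(b_1)/\ell_A(b_1)>0$. Evaluation at $b_2$ gives
$$\alpha_1W_1(b_2)=f(b_2)-\alpha_0\ell_A(b_2)\le0,$$
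since $f$ does not rise at $(A,b_1,b_2)$. As $W_1(b_2)<0$, we get $\alpha_1\ge0$. Hence $f>0$ on $C(T)$, and $T$ is sound. If no form falls, the same argument applies to the reversed sequence.

*Step 2: a rising form $f$ and a falling form $f'$ cannot both exist.* Take terms $(A,c,B)$ in this order, where $A$ and $B$ have $n-1$ terms each. Let $a$ be the last term of $A$ and $b$ the first of $B$. Put $\lambda=\ell_B(c)/\ell_B(a)>0$ and $\rho=\ell_A(c)/\ell_A(b)>0$. By definition,
$$f(c)<\rho f(b),\qquad f'(c)<\lambda f'(a).\tag{2}$$
Expand $g\in\mathcal G$ in the projected frame $(A,B)$. Its coefficients on $\overline W_0$ and $\overline W_{n-1}$ are $g(b)/\ell_A(b)$ and $g(a)/\ell_B(a)$. These are distinct terms because $n\ge2$. The other terms are non-negative at $c$, so
$$g(c)\ge\lambda g(a)+\rho g(b)\qquad\text{for all }g\in\mathcal G\cup\{0\}.\tag{3}$$
For $g=\mathbf 1$, this gives $\lambda+\rho\le1$. Equation 2 then yields $f(c)<f(b)$ and $f'(c)<f'(a)$. Choose $(A,c,B)$ to be consecutive terms with a spare term at each end. Applying the last two inequalities to this window and to its two shifts gives
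$$f(a)<f(c)<f(b),\qquad f'(a)>f'(c)>f'(b).\tag{4}$$

By Equations 2 and 3, neither $f$ nor $f'$ belongs to $\mathcal G$. Both therefore take the value $\pm1$ at $\mathbf e$, and one of three cases occurs.

1. If $f+f'\in\mathcal G$, the sum of the two inequalities in Equation 2 contradicts Equation 3.
2. If $f-f'\in\mathcal G\cup\{0\}$, Equations 3 and 4 give $f(c)-\rho f(b)\ge f'(c)-\rho f'(b)>0$. This contradicts Equation 2.
3. If $f'-f\in\mathcal G$, they give $f'(c)-\lambda f'(a)\ge f(c)-\lambda f(a)>0$. This also contradicts Equation 2.

Hence Step 1 applies in one of the two directions. ■

### 4.4 From Regions to Majority Votes

**Lemma 10** *We have $\gamma_{2p}(\mathcal H(n,p,s))\ge M(p,s)^{-2p-1}$. We also have $\gamma_{2n-1}(\mathcal H(n,n,s))\ge c_ns^{-n}$ for some $c_n>0$.*

**Proof** Let $k=2p$. A message specifies $U_1,\dots,U_s$ and a way to form a list $T$ of $k$ examples from the compression sequence, repetitions allowed. The voter predicts the label of the first listed example on $C(T)$, and abstains elsewhere. The number of messages is bounded, so the uniform prior gives bounded message cost.

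Fix $S$, a target $h$ for it, and a distribution $D$ on its examples. Apply Lemma 8 to $M$ independent draws from $D$. A union bound over the ordered choices of $k+1$ distinct positions gives
$$\Pr_{T\sim D^k,\ x\sim D}\big(T\text{ is sound and }x\in C(T)\big)\ge M^{-k-1}.$$
Some sound list therefore yields a voter with edge at least $M^{-k-1}$. Since $D$ is arbitrary, the minimax theorem gives a posterior on sound lists with this margin on all of $S$.

Now let $k=2n-1$ with $n\ge2$, and use the regions of Section 4.3. A bounded simplex containing $S$ can be partitioned into $O(s^n)$ relatively open simplices, on each of which all $s$ gate forms have constant sign. This is the bottom-vertex triangulation of the arrangement (Matoušek, 2002, Section 6.5). One of these simplices has $D$-mass $\Omega(s^{-n})$, and its indicator is a Boolean function of $2n+2$ gates. Apply Lemma 9 and the union bound to this indicator, with $D$ conditioned on the simplex. We obtain a region inside the simplex that carries at least a fraction $M(n,2n+2)^{-2n}$ of its mass. The minimax theorem concludes as before.

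For $n=1$, the labels change at most $s$ times along the sorted sequence. On $S$, the target is thus a signed combination of the steps $\mathbf 1_{x\ge x_i}$ with total weight at most $2s+1$. Normalizing gives margin at least $1/(2s+1)$. ■

## 5. Lower Bounds

To place a test point relative to a hyperplane with $p$ parameters, a voter needs $p$ examples that are closer to the hyperplane than the test point. We will arrange that the examples closer to one hyperplane are farther from the other, so that two gates cannot share them. The following construction makes this precise and gives all our lower bounds.

A *design* consists of the following data:

1. A set $J\subseteq[n]$ and, for each $j\in J$, a set $U_j\subseteq[j-1]$. We put $p_j=|U_j|+1$.
2. An integer $L\ge1$ and a finite set $\mathcal T$ of *types*.
3. For each $j\in J$, a map $l_j:\mathcal T\to[L]$ and an injective *depth* $d_j:\mathcal T\to\{1,2,\dots\}$.

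For $j\in J$ and $l\in[L]$, gate $(j,l)$ has the form $x_j-\langle w_{j,l},x^{U_j}\rangle$, and it reads $p_j$ coordinates. Let $\mathcal P$ be the class of products of all these gates, as the vectors $w_{j,l}$ vary.

Given a list $\tau_1,\dots,\tau_k$ of types, call $i$ a *$j$-guide* of the type $\tau$ if $l_j(\tau_i)=l_j(\tau)$ and $d_j(\tau_i)>d_j(\tau)$. Call $\tau$ *exposed* if it occurs in the list, or if it has at least $p_j$ $j$-guides for every $j\in J$.

**Theorem 11** *If every list of $k$ types exposes at most a fraction $\theta$ of $\mathcal T$, then $\gamma_k(\mathcal P)\le\theta$.*

A voter could oscillate rapidly and correlate with a gate by luck. The next lemma rules this out when the scale is random. It rests on Calderón's identity for the wavelet transform.

**Lemma 12** *Let $F:\mathbb R\to[-1,1]$ be measurable, let $Z$ be standard normal, and put $\Psi_\varepsilon F(t)=\mathbf E\,[\mathrm{sgn}(Z)F(t+\varepsilon Z)]$. Let $t$ be normal with standard deviation $r$. Let $\varepsilon\le r$ be independent of $t$, with $\ln\varepsilon$ uniform on an interval of length $\Lambda$. Then $\mathbf E\,|\Psi_\varepsilon F(t)|\le C\Lambda^{-2/5}$ for an absolute constant $C$.*

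**Proof** Let $F_0$ equal $F$ within distance $\beta r$ of the mean of $t$, and zero elsewhere. By Chebyshev's inequality for $t+\varepsilon Z$, replacing $F$ by $F_0$ changes the expectation by at most $2/\beta^2$.

The function $\psi(\xi)=\mathbf E\,[\mathrm{sgn}(Z)e^{i\xi Z}]$ is square integrable and satisfies $|\psi(\xi)|\le|\xi|$. Hence $C_0=\int_0^\infty|\psi(\xi)|^2\,d\xi/\xi$ is finite. Plancherel's theorem gives
$$\int_0^\infty\|\Psi_\varepsilon F_0\|_2^2\,\frac{d\varepsilon}\varepsilon=C_0\|F_0\|_2^2\le2C_0\beta r.$$
The density of $t$ is at most $1/(2r)$, so $\mathbf E\,|\Psi_\varepsilon F_0(t)|^2\le C_0\beta/\Lambda$. Take $\beta=\Lambda^{1/5}$. ■

**Proof of Theorem 11** We draw a realizable distribution $D$ at random. Its parameters are independent standard normal vectors $w_{j,l}$, and independent scales
$$\varepsilon_{j,\tau}=\exp\big(-\Lambda_j(2d_j(\tau)+u_{j,\tau})\big),\qquad u_{j,\tau}\text{ uniform on }[0,1].$$
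The constants $\Lambda_j$ are chosen below. To draw an example from $D$, draw a uniform type $\tau$ and independent standard normals $Z_1,\dots,Z_n$. For $j=1,\dots,n$, set
$$x_j=Z_j\quad(j\notin J),\qquad x_j=\langle w_{j,l_j(\tau)},x^{U_j}\rangle+\varepsilon_{j,\tau}Z_j\quad(j\in J).$$
The label is the product of all the gates.

First consider a sampler that ignores the labels of its $k$ examples. Condition on their types $\tau_1,\dots,\tau_k$. Let $\tau$ be a type that is not exposed, and choose $j$ for which it has fewer than $p_j$ guides. Let $\mu_\tau(v)$ be the edge of the voter on a test point $x$ of type $\tau$. We show that $\mathbf E\,|\mu_\tau(v)|$ is small.

Write $w=w_{j,l_j(\tau)}$, $\varepsilon=\varepsilon_{j,\tau}$ and $\phi=x^{U_j}$. Condition further on all parameters other than $w$ and $\varepsilon$, on the positions of the $k$ examples, on $v$, and on $x_1,\dots,x_{j-1}$. Let $F(z)$ be the mean of $v(x)$ times all gates other than $(j,l_j(\tau))$, when $x_j$ is set to $z$ and the later coordinates are generated as above. The conditioning determines $F$. The omitted gate equals $\mathrm{sgn}(Z_j)$ almost surely, so Jensen's inequality gives
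$$\mathbf E\,|\mu_\tau(v)|\le\mathbf E\,|\Psi_\varepsilon F(t)|,\qquad t=\langle w,\phi\rangle.$$

No example has type $\tau$. Under the conditioning, $\varepsilon$ therefore keeps its law and is independent of $w$. It is at most $\varepsilon^*=e^{-2\Lambda_jd_j(\tau)}$. The conditioning involves $w$ only through coordinate $j$ of the examples with $l_j(\tau_i)=l_j(\tau)$, since their later coordinates are generated from the earlier ones without further use of $w$. Let $\phi_i$ be the $U_j$-lift of example $i$. As in Bayesian linear regression, $w$ is conditionally normal with precision matrix
$$\Gamma=\mathrm{Id}+\sum_{i:\ l_j(\tau_i)=l_j(\tau)}\varepsilon_{j,\tau_i}^{-2}\,\phi_i\phi_i^{\top}.$$

There are fewer than $p_j$ guides, so we can choose from their lifts, measurably, a unit vector $a$ orthogonal to all of them. Every other index in the sum has $\varepsilon_{j,\tau_i}\ge e^{\Lambda_j}\varepsilon^*$, and also $1\ge e^{\Lambda_j}\varepsilon^*$. By the Cauchy–Schwarz inequality, the conditional standard deviation of $t$ satisfies
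$$r=\sqrt{\phi^\top\Gamma^{-1}\phi}\ \ge\ \frac{|\langle a,\phi\rangle|}{\sqrt{a^\top\Gamma a}}\ \ge\ e^{\Lambda_j}\varepsilon^*\,\chi,\qquad\chi\stackrel{\rm def}{=}\frac{|\langle a,\phi\rangle|}{\sqrt{1+\sum_i\|\phi_i\|^2}}.$$
Given the parameters and the examples, the test point has a density. Hence $\chi>0$ almost surely. Moreover, the law of $\chi$ depends only on the constants $\Lambda_{j'}$ with $j'<j$. Lemma 12 gives
$$\mathbf E\,|\mu_\tau(v)|\le\Pr\big(\chi<e^{-\Lambda_j}\big)+C\Lambda_j^{-2/5}.$$

Fix $\eta>0$. There are finitely many lists and types. We can thus choose the $\Lambda_j$, in increasing order of $j$, to make all these bounds at most $\eta$. The exposed types contribute at most $\theta$ to the edge, so $\mathbf E\,(\mu_D(v)-\theta)_+\le\eta$.

For a general sampler, replace the labels by independent random signs, which are all correct with probability $2^{-k}$. The previous case then gives $\mathbf E\,(\mu_D(v)-\theta)_+\le2^k\eta$ for the original sampler. For any $\gamma>\theta$, some $D$ therefore has
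$$\Pr\big(\mu_D(v)\ge\gamma\big)\le\frac{2^k\eta}{\gamma-\theta}.$$
As $\eta$ is arbitrary, no sampler attains $\gamma$. Lemma 3 concludes. ■

We can now prove the main result. Note that enlarging a class cannot increase $\gamma_k$.

**Proof of Theorem 5** (b) Take $J=\{p\}$, $U_p=[p-1]$, $L=s$ and $\mathcal T=[s]\times[N]$. Let $l_p$ be the first component, and choose any injective depth. Apart from the listed types, only the types attached to at most $\lfloor k/p\rfloor$ of the gates are exposed. Letting $N\to\infty$ in Theorem 11 gives $\gamma_k\le\lfloor k/p\rfloor/s$.

For the converse, we use the theorem of Johnson and Laskowski (2010) that a semialgebraic family with $p$ real parameters has a consistent compression scheme with $p$ examples and finitely many messages. After scaling one weight to $\pm1$, every non-constant gate lies in one of finitely many such families. Compress each gate separately, and put the Boolean function and the gate values of the retained points in the message. This gives a single consistent classifier of size $sp$, so $\gamma_{sp}=1$.

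(a) Sufficiency is Lemma 10. For necessity, the case $n=1$ follows from (b). For $n\ge2$, take $L=1$, $\mathcal T=[N]$ and $J=\{j,j+1\}$, with opposite depths
$$d_j(\tau)=\tau,\qquad d_{j+1}(\tau)=N+1-\tau.$$
No index guides the same type for both gates. If $k<p_j+p_{j+1}$, only the listed types are exposed, and letting $N\to\infty$ gives $\gamma_k=0$.

When $p<n$, take $j=p$ and $U_j=U_{j+1}=[p-1]$, so that $p_j+p_{j+1}=2p$. When $p=n$, take $j=n-1$, $U_j=[n-2]$ and $U_{j+1}=[n-1]$, so that $p_j+p_{j+1}=2n-1$.

(c) Lemma 10 gives $\gamma_k\ge c_ns^{-n}$. Conversely, take $J=[n]$, $U_j=\emptyset$, $L=\lfloor s/n\rfloor$ and $\mathcal T=[L]^n$, with $l_j$ the $j$-th component and any injective depths. Each component of an exposed type occurs in that position in the list. Hence $\gamma_k\le(k/L)^n$. ■

The constants in Lemma 10 come from Ramsey's theorem and are very small. Some of this is unavoidable. For fixed $k$, there are $O(\ln\ln N)$ linear orders on $[N]$ such that any element is ranked above any $k$ others by one of the orders (Spencer, 1971). Use these orders as depths, with $L=1$ and $U_j=\emptyset$. Only the listed types are exposed, so $\gamma_k(\mathcal H(s,1,s))\le2^{-2^{\Omega(s)}}$ for every fixed $k$.

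## 6. Decision Trees, Neural Networks and Rule-Based Classifiers

Let $\nu(\mathcal H)$ be the least $k$ with $\gamma_k(\mathcal H)>0$. The lower bound in Theorem 5(a) uses only products of at most two gates, so it applies to every class that contains them.

**Corollary 13** *Axis-parallel decision trees on $\mathbb R^n$, with $n\ge2$ and at most $s$ internal nodes, have $\nu=2$ for every $s\ge3$. Any fixed fully connected ReLU architecture on $\mathbb R^n$, with one or more hidden layers all of width at least four, has $\nu=2n-1$.*

**Proof** The trees lie in $\mathcal H(n,1,s)$, and three nodes compute a product of two gates.

In a network, each activation pattern turns the input of each unit into an affine function of $x$. The signs of these boundedly many functions determine the true pattern and the predicted label. The class therefore lies in some $\mathcal H(n,n,s)$. Conversely, four units compute $|f+f'|-|f-f'|$, which has the sign of $ff'$, and further layers can copy these units. This agrees with the product of the two gates away from their hyperplanes. A small shift of the biases moves the hyperplanes off any finite sequence without changing its labels. ■

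For trees, each voter is the box spanned by two examples in the coordinates that the tree reads. Such boxes were studied by Bárány and Lehel (1987). For a network in the plane, each voter uses three examples and is bounded by three lines, one of them vertical.

Conjunctions and decision lists, as produced by set covering machines and decision list machines, are cheaper. Give weight $2^{-t}$ to the $t$-th rule of a list, counting the default as the last rule. The first rule that fires outweighs all later ones by at least $2^{-s-1}$. Each rule can be stored with $p$ examples, and Theorem 11 with one gate shows that $p$ are needed. These classes therefore have $\nu=p$.

Finally, a Euclidean ball is a gate in the variables $(x,\|x\|^2)$. Boolean functions of $s$ balls thus have $\nu\le2n+1$ for every $s$. This covers reduced Coulomb energy networks with $s$ balls and a default label.

## 7. Conclusion

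We have determined how many examples each member of a sample-compressed ensemble must retain for Boolean functions of linear threshold gates. Stochastic averages need $sp$, as many as a single classifier. Majority votes with a fixed margin need $\min\{2p,2n-1\}$, and this number is already forced by two gates. Below it, the PAC-Bayes theorem cannot certify any worst-case advantage over guessing, whatever the messages and the prior.

These results describe what the framework can express, and they do not improve numerically on VC bounds. Our hard distributions also use unbounded precision, so smaller voters may suffice when the data stay away from the gates. The upper bounds rely on linear geometry. It remains open whether Boolean functions of $s$ members of an arbitrary class of VC dimension $d$ always have $\nu=O(d)$, uniformly in $s$.
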